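# CONVEX LYAPUNOV FUNCTIONS FOR QUASIMONOTONE VARIATIONAL INEQUALITY AND FIXED POINT PROBLEMS ON BOUNDED CONVEX SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that every quasimonotone operator on a bounded closed convex subset of a real Hilbert space has a strongly convex Lyapunov function. Neither continuity nor a solution of the dual (Minty) problem is needed, and having such a function on all bounded closed convex subsets characterizes quasimonotonicity. The same construction extends the Browder–Göhde–Kirk theorem: on a weakly compact convex set with normal structure, every self-mapping with $\|Tx-Ty\|\le\max\{\|x-y\|,\|x-Ty\|,\|y-Tx\|\}$ has a fixed point. We also obtain this conclusion under Ćirić's five-term condition with constant one, if $T$ is Lipschitz, or if $T$ is continuous and the space is Hilbert. In the Hilbert setting, a Lipschitz quasimonotone operator and a mapping of the first kind have a common solution under a two-point compatibility condition, and an inertial method for finding one has square-summable residuals. Planar examples show that the Lyapunov function cannot always be a squared distance, and that Tseng's method can cycle however small the product of its constant step size and the Lipschitz constant is.

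*2020 Mathematics Subject Classification:* 47H05, 47H09, 47H10, 47J20, 47J25.

*Keywords:* Constant width, fixed point, Lyapunov function, quasimonotone, variational inequality.

## 1. Introduction

This paper concerns quasimonotone variational inequality problems (VIP) and the fixed point problems that are solved together with them.

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $A:C\to H$. The VIP asks for $p\in C$ with

$$\langle Ap,y-p\rangle\ge0,\quad\forall y\in C.\tag{1.1}$$

We write $VI(C,A)$ for its solution set. The dual, or Minty, problem asks for $p\in C$ with

$$\langle Ay,y-p\rangle\ge0,\quad\forall y\in C,\tag{1.2}$$

and its solution set is denoted by $S_D$.

Two standard methods start from $y_n=P_C(x_n-\lambda Ax_n)$. The extragradient method of Korpelevich [16] and the method of Tseng [22] (with $A$ defined on $H$) continue, respectively, with

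$$x_{n+1}=P_C(x_n-\lambda Ay_n),\qquad x_{n+1}=y_n-\lambda(Ay_n-Ax_n).\tag{1.3}$$

Their analysis rests on the decrease of $\|x_n-p\|^2$ for $p\in S_D$. The convergence theorems of Ye and He [24], Liu and Yang [17] and Wang *et al.* [23] all assume $S_D\ne\emptyset$. So does the polynomial-time solvability theorem of Anagnostides *et al.* [1]. Quasimonotonicity does not imply this assumption: John [12] showed that solvability of (1.2) on all compact convex subsets is equivalent to the stronger property of proper quasimonotonicity. Yet Aussel and Hadjisavvas [2] proved that (1.1) is solvable for quasimonotone operators under mild continuity and compactness hypotheses.

The fixed point problem (FPP) for $T:C\to C$ asks for a point of $F(T)=\{x:Tx=x\}$. Takahashi and Toyoda [21], and later Yin *et al.* [25], studied the problem of finding a point of

$$\Gamma=F(T)\cap VI(C,A).\tag{1.4}$$

Kajola, Narain and Maharaj [13] proposed an inertial Tseng method for (1.4), with $A$ quasimonotone and $T$ demimetric, without assuming a dual solution. Their key estimate [13, Lemma 3.5] asserts that a Tseng step decreases the distance to every $p\in\Gamma$. Its proof uses (1.2), however, and the estimate fails in their Example 4.1. There $C=[-1,1]$, $Ax=x^2$ on $C$ and $\Gamma=\{0\}$. A Tseng step sends a small $w<0$ to $w-\lambda(w-\lambda w^2)^2$, which is farther from $0$.

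This leaves a basic question. *If a quasimonotone operator need not decrease the distance to any point, is there a convex function that it does decrease?*

There is a parallel question for mappings. The demimetric condition, like (1.2), is stated relative to a solution. A natural counterpart of quasimonotonicity that mentions no solution is

$$\|Tx-Ty\|\le\max\{\|x-y\|,\ \|x-Ty\|,\ \|y-Tx\|\}.\tag{1.5}$$

Quasimonotonicity says nothing about a pair of points when one is a zero of $A$. Likewise, (1.5) says nothing when one is a fixed point of $T$. Adding $\|x-Tx\|$ and $\|y-Ty\|$ to the maximum gives the quasi-contraction condition of Ćirić [6] with constant one.

The theorem of Browder [5], Göhde [10] and Kirk [14] was extended by Goebel, Kirk and Shimi [9] and by Bogin [4] to mappings for which $\|Tx-Ty\|$ is bounded by a *fixed convex combination* of these five distances; see also Bae [3]. In Hilbert space, the nonspreading mappings of Kohsaka and Takahashi [15] use the quadratic mean of the two cross terms in (1.5). To our knowledge, the case of the maximum has not been settled.

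We answer the question above and treat (1.5) by a single construction. The results are as follows.

1. On a bounded closed convex subset of $H$, every quasimonotone operator has a strongly convex Lyapunov function in the sense of Definition 2.1 (Theorem 3.6). This leads to a characterization of quasimonotonicity (Corollary 3.7).
2. On a weakly compact convex set with normal structure, every self-mapping satisfying (1.5) has a fixed point. The same holds under Ćirić's condition with constant one for Lipschitz mappings and, by a separate argument, for continuous mappings in Hilbert space (Theorem 3.9).
3. Suppose that $C\subset H$ is bounded, $A$ is Lipschitz and quasimonotone, $T$ satisfies (1.5), and the compatibility condition (A4) below holds. Then $\Gamma\ne\emptyset$, and an inertial method has square-summable residuals with a dimension-free bound (Theorems 3.6 and 3.8).
4. Periodic orbits of Lipschitz quasimonotone flows in the plane are curves of constant width (Proposition 4.2). Such curves yield problems on which both methods (1.3) cycle (Example 4.3).

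Our Lyapunov functions satisfy the self-conjugacy equation which, for a metric, defines the injective hull of Isbell [11]. We construct them using a special case of a fixed point theorem of Sine [19] and Soardi [20]. Self-conjugate functions were used for monotone vector fields by Ghoussoub and Moameni [8]. For the integration of the smaller class of cyclically quasimonotone operators, see De Pascale and Pegon [7].

Section 2 contains definitions and two lemmas. The main results are proved in Section 3, and Section 4 gives examples.

## 2. Preliminaries

The metric projection $u=P_Cx$ is characterized by $u\in C$ and

$$\langle x-u,y-u\rangle\le0,\quad\forall y\in C.\tag{2.1}$$

Both $P_C$ and $I-P_C$ are nonexpansive. For $a,b\ge0$ and $1\le s<\infty$, put $M_s(a,b)=((a^s+b^s)/2)^{1/s}$, and put $M_\infty(a,b)=\max\{a,b\}$. We use the following terms.

(a) An operator $A:C\to H$ is *quasimonotone* if, for all $x,y\in C$,

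$$\langle Ax,y-x\rangle>0\ \Longrightarrow\ \langle Ay,y-x\rangle\ge0.$$

(b) A self-mapping $T$ of a subset of a Banach space satisfies *condition* $(N_s)$, where $1\le s\le\infty$, if for all $x,y$,

$$\|Tx-Ty\|\le\max\big\{\|x-y\|,\ \|x-Ty\|,\ \|y-Tx\|,\ M_s(\|x-Tx\|,\|y-Ty\|)\big\}.$$

(c) A convex set has *normal structure* if each of its bounded convex subsets $K$ with more than one point contains an $x$ with $\sup_{y\in K}\|x-y\|<\operatorname{diam}K$.

Condition $(N_s)$ weakens as $s$ increases. Inequality (1.5) implies $(N_1)$, and $(N_\infty)$ is Ćirić's condition with constant one. Bounded closed convex subsets of uniformly convex Banach spaces are weakly compact and have normal structure.

**Definition 2.1.** Let $K\subset C$ be nonempty, closed and convex. A function $V:K\to\mathbb R$ is a *Lyapunov function for $A$ on $K$* if, for every $x\in K$, there is $r\in K$ such that

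$$\langle Ax,x-r\rangle\ge0\tag{2.2}$$

and

$$V(w)\ge V(x)+\langle x-r,w-x\rangle+\tfrac12\|w-x\|^2,\quad\forall w\in K.\tag{2.3}$$

Thus $V$ is strongly convex, and $Ax$ has nonnegative inner product with a subgradient of $V$ at $x$. If $p\in S_D$, then $V=\frac12\|\cdot-p\|^2$ is a Lyapunov function on $C$, with $r=p$ for every $x$.

**Lemma 2.2.** *Let $V$ be a Lyapunov function for $A$ on $C$.*

(i) *For $x,y\in C$ and $t\in[0,1]$,*

$$V((1-t)x+ty)\le(1-t)V(x)+tV(y)-\tfrac12t(1-t)\|x-y\|^2.$$

(ii) *If $w\in C$, $\lambda>0$ and $u=P_C(w-\lambda Au)$, then $V(u)\le V(w)-\frac12\|w-u\|^2$.*

*Proof.* For (i), apply (2.3) at $(1-t)x+ty$ with $w=x$ and $w=y$, and average with weights $1-t$ and $t$. For (ii), let $r$ correspond to $u$. By (2.1) and (2.2),

$$\langle u-r,w-u\rangle\ge\lambda\langle Au,u-r\rangle\ge0.$$

Now use (2.3). ∎

The next lemma is a special case of results of Sine and Soardi. We include a proof.

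**Lemma 2.3.** ([19, 20]) *Let $X$ be a nonempty set, let $M\ge0$, and let $B$ be the set of all functions $X\to[0,M]$. If $\Psi:B\to B$ reverses the pointwise order and is nonexpansive in the supremum norm, then $\Psi$ has a fixed point.*

*Proof.* The intersection of a chain of nonempty $\Psi$-invariant order intervals in $B$ is again such an interval. By Zorn's lemma there is a minimal one, $[a,b]$. The interval $[\Psi b,\Psi a]\subset[a,b]$ is invariant, so $\Psi a=b$ and $\Psi b=a$.

Put $\rho=\frac12\|b-a\|_\infty$. The set

$$\{g\in[a,b]:\|g-a\|_\infty\le\rho,\ \|g-b\|_\infty\le\rho\}$$

is an order interval containing $(a+b)/2$. It is invariant because $\Psi$ is nonexpansive and interchanges $a$ and $b$. By minimality it contains $a$. Hence $2\rho\le\rho$, and $a=b$ is a fixed point. ∎

## 3. Main result

The Lyapunov function will be constructed under the following hypotheses. They include no continuity and do not assume that a solution exists.

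**Assumption 3.1.**

- (A1) $C\subset H$ is nonempty, closed, convex and bounded, with diameter $D$.
- (A2) $A:C\to H$ is quasimonotone.
- (A3) $T:C\to C$ satisfies $(N_2)$.
- (A4) For $x,y\in C$, if $\langle Ay,Tx-y\rangle>0$, then $\|Tx-y\|\le\|x-y\|$.

For the algorithm we need two further hypotheses.

**Assumption 3.2.**

- (C1) $A$ is $L$-Lipschitz with $L>0$, and $\mu_n:=\lambda_nL\in(0,1)$.
- (C2) The numbers $\epsilon_n\ge0$ and the integers $m_n\ge1$ satisfy

$$\sigma:=\sum_{n=1}^\infty\big(D\epsilon_n+D^2\mu_n^{2m_n}\big)<\infty.$$

**Algorithm 3.3.** Inertial method with repeated corrections for the FPP and the VIP.

**Initialization:** Choose $\theta\ge0$, $\beta\in(0,1)$ and $x_0,x_1\in C$.

**Iterative Steps:** Put $\theta_n=\min\{\theta,\epsilon_n/\|x_n-x_{n-1}\|\}$, with $\theta_n=\theta$ if $x_n=x_{n-1}$. Compute

$$\begin{cases}
w_n=P_C\big(x_n+\theta_n(x_n-x_{n-1})\big),\quad y_{n,0}=w_n,\\
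y_{n,j+1}=P_C(w_n-\lambda_nAy_{n,j}),\quad 0\le j<m_n,\\
z_n=y_{n,m_n},\\
x_{n+1}=(1-\beta)z_n+\beta Tz_n.
\end{cases}\tag{3.1}$$

**Remark 3.4.** Conditions (A3) and (A4) hold when $T=I$, and (A2) and (A4) hold when $A=0$. So (A4) places no restriction on either problem alone. For the joint problem some link between $A$ and $T$ is needed, since otherwise $\Gamma$ may be empty.

For instance, (A4) holds for $T=P_S$ if $S\subset C$ is nonempty, closed and convex and $\langle Ay,y-z\rangle\ge0$ for all $y\in C\setminus S$ and $z\in S$. This covers the gradient of a quasiconvex function together with one of its sublevel sets.

The inertial rule is the one used in [13]. For $m_n=2$, the point $z_n$ is the extragradient step from $w_n$, which equals Tseng's step when the projections are inactive.

The following lemma is the core of the paper. It involves no linear or topological structure.

**Lemma 3.5.** *Let $X$ be a nonempty set, and let $c:X\times X\to[0,M]$ be symmetric with $c(x,x)=0$. Let $T:X\to X$, and let a set $E(x)\subset X$ be given for each $x\in X$. Suppose that, for all $x,y\in X$:*

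(i) *$y\in E(x)$ or $x\in E(y)$;*

(ii) *$c(Tx,Ty)\le\max\{c(x,y),\,c(x,Ty),\,c(y,Tx),\,\frac12(c(x,Tx)+c(y,Ty))\}$;*

(iii) *$Tx\in E(y)$ or $c(Tx,y)\le c(x,y)$.*

*Then there is $g:X\to[0,M]$ such that, for every $x\in X$,*

$$g(x)=\sup_{y\in X}\{c(x,y)-g(y)\}=\sup_{y\in E(x)}\{c(x,y)-g(y)\},\qquad g(Tx)\le g(x).\tag{3.2}$$

*Proof.* By (i), $x\in E(x)$. Write $t_+=\max\{t,0\}$. For $g:X\to[0,M]$, define

$$g^*(x)=\sup_{y\in X}\big(c(x,y)-g(y)\big)_+,\qquad g^\circ(x)=\sup_{y\in E(x)}\big(c(x,y)-g(y)\big)_+,$$

and

$$(\Psi g)(u)=\inf\Big(\{g^\circ(u)\}\cup\{g^*(x):Tx=u\}\Big).\tag{3.3}$$

The function $\Psi g$ takes values in $[0,M]$. The mapping $\Psi$ reverses order and is nonexpansive in the supremum norm. By Lemma 2.3, we may fix $g$ with $g=\Psi g$. Then

$$g\le g^\circ\le g^*,\qquad g(Tx)\le g^*(x).\tag{3.4}$$

The definitions also give

$$c(x,y)\le g^*(x)+g(y)\ \ (y\in X),\qquad c(x,y)\le g^\circ(x)+g(y)\ \ (y\in E(x)).\tag{3.5}$$

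We claim that, for all $u,v,x,y\in X$,

$$\begin{aligned}
c(u,v)&\le g^\circ(u)+g^\circ(v),\\
c(Tx,v)&\le g^*(x)+g^\circ(v),\\
c(Tx,Ty)&\le g^*(x)+g^*(y).
\end{aligned}\tag{3.6}$$

For the first inequality, (i) and symmetry allow us to assume $v\in E(u)$. It then follows from (3.5) and (3.4).

For the second, if $Tx\in E(v)$, then

$$c(Tx,v)\le g^\circ(v)+g(Tx)\le g^\circ(v)+g^*(x).$$

Otherwise (iii) gives

$$c(Tx,v)\le c(x,v)\le g^*(x)+g(v)\le g^*(x)+g^\circ(v).$$

For the third, both $g(y)$ and $g(Ty)$ are at most $g^*(y)$. So $c(x,y)$ and $c(x,Ty)$ are at most $g^*(x)+g^*(y)$ by (3.5). By symmetry, so is $c(y,Tx)$. Moreover,

$$c(x,Tx)\le g^*(x)+g(Tx)\le2g^*(x),$$

and likewise $c(y,Ty)\le2g^*(y)$. Thus every term in the maximum in (ii) is at most $g^*(x)+g^*(y)$. This proves (3.6).

By (3.6), $c(u,v)$ is at most the sum of any member of the set in (3.3) for $u$ and any member of that set for $v$. Taking infima gives

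$$c(u,v)\le g(u)+g(v),\quad\forall u,v\in X.$$

Hence $g^*\le g$. With (3.4), this yields $g=g^\circ=g^*$ and $g(Tx)\le g(x)$.

It remains to remove the positive parts. If $g(x)>0$, they do not affect the suprema. If $g(x)=0$, both suprema in (3.2) are at most $0$, and $y=x$ gives the value $0$. ∎

**Theorem 3.6.** *Under Assumption 3.1, there is a $D$-Lipschitz Lyapunov function $V:C\to[0,D^2/2]$ for $A$ on $C$ such that*

$$V(x)=\sup_{y\in C}\big\{\tfrac12\|x-y\|^2-V(y)\big\},\qquad V(Tx)\le V(x),\quad\forall x\in C.\tag{3.7}$$

*It has a unique minimizer $p$, and $Tp=p$. If $A$ is Lipschitz, then $p\in\Gamma$.*

*In particular, taking $T=I$, every quasimonotone operator on a nonempty bounded closed convex subset of $H$ has a Lyapunov function there.*

*Proof.* Apply Lemma 3.5 with

$$X=C,\qquad c(x,y)=\tfrac12\|x-y\|^2,\qquad E(x)=\{y\in C:\langle Ax,x-y\rangle\ge0\}.$$

Its hypotheses (i), (ii) and (iii) are (A2), (A3) and (A4), respectively. Call the resulting function $V$. It satisfies (3.7), and so it is a supremum of $D$-Lipschitz functions on $C$.

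Fix $x\in C$. By (3.2), there are $y_k\in E(x)$ with $\frac12\|x-y_k\|^2-V(y_k)\to V(x)$. The set $E(x)$ is bounded, closed and convex. After passing to a subsequence, $y_k$ therefore converges weakly to some $r\in E(x)$, and (2.2) holds. For $w\in C$,

$$\begin{aligned}
V(w)&\ge\tfrac12\|w-y_k\|^2-V(y_k)\\
&=\tfrac12\|x-y_k\|^2-V(y_k)+\langle x-y_k,w-x\rangle+\tfrac12\|w-x\|^2.
\end{aligned}$$

Letting $k\to\infty$ gives (2.3).

Since $V$ is continuous and convex and $C$ is weakly compact, $V$ has a minimizer $p$. Applying Lemma 2.2(i) on the segment from $p$ to $x$ and letting $t\downarrow0$, we get

$$V(x)\ge V(p)+\tfrac12\|x-p\|^2,\quad\forall x\in C.\tag{3.8}$$

So $p$ is unique, and $V(Tp)\le V(p)$ forces $Tp=p$.

Finally, let $A$ be $L$-Lipschitz and choose $\lambda>0$ with $\lambda L<1$. The contraction principle gives $u\in C$ with $u=P_C(p-\lambda Au)$. Lemma 2.2(ii) and the minimality of $p$ force $u=p$. By (2.1), $p\in VI(C,A)$. ∎

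**Corollary 3.7.** *Let $C\subset H$ be nonempty, closed and convex. An operator $A:C\to H$ is quasimonotone if and only if it has a Lyapunov function on every nonempty bounded closed convex subset of $C$.*

*Proof.* Necessity follows from Theorem 3.6. Conversely, suppose that $\langle Ax,y-x\rangle>0$ and $\langle Ay,x-y\rangle>0$, and let $V$ be a Lyapunov function on the segment $[x,y]$. Condition (2.2) forces $r=x$ at $x$ and $r=y$ at $y$. By (2.3), each of $V(x)$ and $V(y)$ then exceeds the other by at least $\frac12\|x-y\|^2>0$. This is impossible. ∎

We now use $V$ in place of the squared distance to analyze Algorithm 3.3.

**Theorem 3.8.** *Suppose that Assumptions 3.1 and 3.2 hold. Let $p\in\Gamma$ be the point given by Theorem 3.6, and put $R_n=\|z_n-P_C(z_n-\lambda_nAz_n)\|$. Then*

$$\sum_{n=1}^\infty\Big(\frac{R_n^2}{64}+\frac{\beta(1-\beta)}2\|z_n-Tz_n\|^2\Big)\le\frac{D^2}2+\sigma,\tag{3.9}$$

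*and $p$ is stable in the sense that*

$$\|x_n-p\|^2\le2D\|x_1-p\|+2\sigma,\quad\forall n\ge1.\tag{3.10}$$

*If $\lambda_n$ is constant, $C$ is compact and $T$ is continuous, then $\operatorname{dist}(z_n,\Gamma)\to0$.*

*Proof.* Let $u_n$ be the fixed point of the $\mu_n$-contraction $y\mapsto P_C(w_n-\lambda_nAy)$ of $C$, and put $d_n=\|w_n-u_n\|$. Then

$$\|z_n-u_n\|\le\mu_n^{m_n}d_n,\qquad\|w_n-x_n\|\le\epsilon_n.$$

Theorem 3.6 and Lemma 2.2 give

$$\begin{aligned}
V(w_n)&\le V(x_n)+D\epsilon_n,\\
V(u_n)&\le V(w_n)-\tfrac12d_n^2,\\
V(z_n)&\le V(u_n)+D\mu_n^{m_n}d_n\le V(u_n)+\tfrac14d_n^2+D^2\mu_n^{2m_n},\\
V(x_{n+1})&\le V(z_n)-\tfrac12\beta(1-\beta)\|z_n-Tz_n\|^2.
\end{aligned}$$

Since $P_C$ is nonexpansive,

$$R_n\le\|z_n-u_n\|+\|w_n-z_n\|+\mu_n\|u_n-z_n\|\le4d_n.$$

Combining these estimates, we obtain

$$V(x_{n+1})+\frac{R_n^2}{64}+\frac{\beta(1-\beta)}2\|z_n-Tz_n\|^2\le V(x_n)+D\epsilon_n+D^2\mu_n^{2m_n}.$$

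Summation proves (3.9). It also gives $V(x_n)-V(p)\le D\|x_1-p\|+\sigma$, so (3.10) follows from (3.8). Under the last hypotheses, (3.9) and continuity show that every cluster point of $\{z_n\}$ lies in $\Gamma$. Compactness completes the proof. ∎

For example, take $\sum\epsilon_n<\infty$, a constant step with $\mu=\lambda L<1$, and $m_n=\lceil\log(n+1)/\log(1/\mu)\rceil$. Then

$$\min_{n\le N}\big(R_n+\|z_n-Tz_n\|\big)=O(N^{-1/2})$$

after $O(N\log N)$ evaluations of $A$ and $N$ evaluations of $T$. Alternatively, one may keep $m_n=2$ and take steps with $\sum\lambda_n^4<\infty=\sum\lambda_n^2$. Then (3.9) gives $\liminf R_n/\lambda_n=0$. We do not claim convergence of the whole sequence $\{x_n\}$, and the theorem does not cover all demimetric mappings.

We turn to the fixed point problem alone.

**Theorem 3.9.** *Let $C$ be a nonempty weakly compact convex subset of a real Banach space, and suppose that $C$ has normal structure. A mapping $T:C\to C$ has a fixed point in each of the following cases:*

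(a) *$T$ satisfies $(N_s)$ for some $s<\infty$, with no continuity assumed;*

(b) *$T$ satisfies $(N_\infty)$ and is Lipschitz;*

(c) *$T$ satisfies $(N_\infty)$ and is continuous, and the space is a Hilbert space.*

*Proof.* (a) As in Kirk's argument [14], weak compactness and Zorn's lemma give a minimal nonempty closed convex $T$-invariant set $K\subset C$. Apply Lemma 3.5 with $X=K$, $E(x)=K$ and $c(x,y)=\|x-y\|^s$.

By (3.2), the resulting function $g$ is convex and lower semicontinuous, and its sublevel sets are $T$-invariant. By minimality, every nonempty sublevel set equals $K$, so $g$ is constant. Then (3.2) shows that $\sup_{y\in K}\|x-y\|$ does not depend on $x\in K$. It therefore equals $\operatorname{diam}K$ for every $x\in K$. By normal structure, $K$ is a single point, which is fixed by $T$.

(b) Let $L$ be a Lipschitz constant of $T$, and choose $q\in(0,1)$ with $(1-q)L<1$. For each $u\in C$, the contraction principle gives a unique $x\in C$ with $x=qu+(1-q)Tx$. Define $Su=Tx$.

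Let $y$ correspond to $v\in C$ in the same way, and put $\rho=\|Su-Sv\|=\|Tx-Ty\|$. Then

$$\begin{aligned}
\|x-y\|&\le q\|u-v\|+(1-q)\rho,\\
\|x-Ty\|&\le q\|u-Sv\|+(1-q)\rho,\\
\|x-Tx\|&=q\|u-Su\|,
\end{aligned}$$

and the same relations hold with $(x,u)$ and $(y,v)$ interchanged. Hence $(N_\infty)$ implies

$$\rho\le\max\{\|u-v\|,\ \|u-Sv\|,\ \|v-Su\|,\ q\|u-Su\|,\ q\|v-Sv\|\}.$$

Thus $S$ satisfies $(N_s)$ for any finite $s\ge1$ with $q^s\le\frac12$. By (a), there is $u$ with $Su=u$. The corresponding $x$ equals $u$, so $Tu=u$.

(c) As Aussel and Hadjisavvas [2] do for operators, we distinguish cases according to whether a dual problem is solvable. Put $D=\operatorname{diam}C$ and $h_x(z)=\langle x-Tx,z-x\rangle$. Then

$$\|z-Tx\|^2=\|z-x\|^2+\|x-Tx\|^2+2h_x(z).\tag{3.11}$$

Suppose first that some $p\in C$ satisfies $h_x(p)\le0$ for all $x\in C$. Take $x=p+t(Tp-p)$, divide by $t$, and let $t\downarrow0$. This gives $\|p-Tp\|^2\le0$.

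Otherwise, weak compactness gives $x_1,\dots,x_m\in C$ and $\gamma>0$ such that the functions $h_i=h_{x_i}$ satisfy $\max_ih_i\ge2\gamma$ on $C$. Define a continuous mapping $b:C\to C$ by

$$b(z)=\frac{\sum_i(h_i(z)-\gamma)_+\,Tx_i}{\sum_i(h_i(z)-\gamma)_+}.$$

Let $Q$ be the orthogonal projection onto the finite-dimensional space $Y$ spanned by the points $x_i$ and $Tx_i$. Fix $t>D^4/\gamma^2$. The mapping

$$v\mapsto b(P_Cv)+tQ(TP_Cv-P_Cv)$$

is continuous from $Y$ into a bounded subset of $Y$. By Brouwer's theorem it has a fixed point $v$. Put $z=P_Cv$ and $e=Tz-z$. By (2.1), $\langle v-z,e\rangle\le0$, that is,

$$\langle b(z)-z,e\rangle+t\|Qe\|^2\le0.$$

Hence $\|Qe\|\le D/\sqrt t$ and $\langle b(z)-z,e\rangle\le0$. By the latter inequality, there is an index $i$ with $h_i(z)>\gamma$ and $\langle Tx_i-z,e\rangle\le0$. For this index,

$$\|Tz-Tx_i\|^2\ge\|e\|^2+\|z-Tx_i\|^2.\tag{3.12}$$

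Since $x_i-Tx_i\in Y$, we also have

$$h_i(Tz)=h_i(z)+\langle x_i-Tx_i,Qe\rangle>\gamma-D^2/\sqrt t>0.$$

Applying (3.11) at $z$ and at $Tz$ gives

$$\|z-Tx_i\|>\max\{\|z-x_i\|,\|x_i-Tx_i\|\},\qquad\|Tz-Tx_i\|>\|Tz-x_i\|.\tag{3.13}$$

If $e\ne0$, then (3.12) and (3.13) show that $\|Tz-Tx_i\|$ strictly exceeds all five distances in $(N_\infty)$ for the pair $z,x_i$. This is a contradiction, so $Tz=z$. ∎

**Remark 3.10.** Averaging the inequality of [9] with the one obtained by interchanging $x$ and $y$ gives $(N_1)$. So part (a) contains Bogin's theorem [4]. It also covers nonspreading mappings on bounded closed convex subsets of a Hilbert space. For nonexpansive mappings, the recent preprint [18] obtains fixed points on bounded closed convex sets in every reflexive space. We do not know whether reflexivity can replace normal structure under (1.5).

## 4. Examples

We identify $\mathbb R^2$ with $\mathbb C$, so that multiplication by $i$ is rotation through a right angle.

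**Example 4.1.** *The Lyapunov function cannot always be a squared distance.* Let $K\subset\mathbb R^2$ be a convex body of constant width $\omega$. For $x\notin K$, put $n(x)=(x-P_Kx)/\|x-P_Kx\|$. Given any function $\psi\ge0$, define

$$Ax=-i\,\psi(x)\,n(x)\quad(x\notin K),\qquad Ax=0\quad(x\in K).\tag{4.1}$$

We show that $A$ is quasimonotone. Since $\operatorname{diam}K=\omega$, any support points of $K$ in opposite unit directions $n$ and $-n$ differ by exactly $\omega n$. In particular, support points are unique.

Let $x=p+tn$ and $y=p'+t'n'$ lie outside $K$, where $p=P_Kx$, $p'=P_Ky$, $n=n(x)$ and $n'=n(y)$. Put $b=\langle in,n'\rangle$. The orthogonal projection $\bar p$ of $p'$ onto the line $p+\mathbb Rn$ lies in $[p-\omega n,p]\subset K$. Hence

$$0\le\langle n',p'-\bar p\rangle=b\,\langle in,p'-p\rangle.$$

If $b=0$, then $p'\in\{p,p-\omega n\}$. In every case,

$$\langle in,y-x\rangle=\langle in,p'-p\rangle+t'b$$

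has the sign of $b$. Similarly, $\langle in',x-y\rangle$ has the sign of $-b$. So $\langle Ax,y-x\rangle$ and $\langle Ay,x-y\rangle$ cannot both be positive, and $A$ is quasimonotone.

Now let $K$ be a Reuleaux triangle and $\psi=\operatorname{dist}(\cdot,K)$, so that $A=-i(I-P_K)$ is $1$-Lipschitz. Let $C$ be a closed disc containing $K$ in its interior. Suppose that $\langle Ax,x-z\rangle\ge0$ for all interior points $x$ of $C$. Testing at $p+tn$ and $p-(\omega+t)n$ for small $t>0$ shows that $z$ lies on every normal line $p+\mathbb Rn$. The three lines through pairs of vertices are normal lines with no common point. Therefore $S_D=\emptyset$, and no function $\frac12\|\cdot-z\|^2$ is a Lyapunov function for $A$ on $C$.

Lemma 3.5 explains why constant width appears here.

**Proposition 4.2.** *If $A:\mathbb R^2\to\mathbb R^2$ is Lipschitz and quasimonotone, then every nonconstant periodic orbit of $x'=-Ax$ is the boundary of a convex body of constant width.*

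*Proof.* The orbit $X$ is a regular simple closed $C^1$ curve. Apply Lemma 3.5 with $T=I$, $c(x,y)=\|x-y\|$ and $E(x)=\{y\in X:\langle Ax,x-y\rangle\ge0\}$. The resulting function $g$ is $1$-Lipschitz.

For $h>0$ and $y\in E(x(t))$, we have $\|x(t)+hAx(t)-y\|\ge\|x(t)-y\|$. Since $x(t-h)=x(t)+hAx(t)+o(h)$, (3.2) gives $g(x(t-h))\ge g(x(t))-o(h)$. So the Lipschitz function $t\mapsto g(x(t))$ is nonincreasing. Being periodic, it is constant.

By (3.2), every point of $X$ is therefore an endpoint of a diameter of $K=\operatorname{conv}X$. Thus $X\subset\partial K$, and equality holds because both are simple closed curves. A diameter is perpendicular to the tangent lines at its endpoints, and every supporting line of $K$ is a tangent line. Hence every width of $K$ equals its diameter. ∎

**Example 4.3.** *For every $\mu\in(0,1)$, there are a $\mu$-Lipschitz quasimonotone operator on $\mathbb R^2$ and a closed disc $C$ such that both methods (1.3), with $\lambda=1$, have a periodic orbit containing no solution of (1.1).*

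We construct the orbit first and then fit an operator of the form (4.1) to it.

**Step 1: the orbit.** Put $\delta=\mu/20$. Choose an odd $N$ with $\phi:=\pi/N\le\delta^2/2$, and put $\eta=2(1-\cos\phi)/\phi\le\phi$.

Choose numbers $d_0,\dots,d_{M-1}\in[\eta,\delta]$ that decrease from $d_0=\delta$ to $\eta$, stay equal to $\eta$ for $j$ terms, and then increase to $d_{M-1}=\delta-\sin\phi$. Make the changes gradual enough that the $M$-periodic extension satisfies

$$|d_{k+1}-d_k|\le\delta\min\{d_k,d_{k+1}\}.\tag{4.2}$$

For $k=M-1$, this holds by the choice of $\phi$. We keep the decreasing and increasing parts fixed and let $j\to\infty$. All terms $o(1)$ below are uniform in $k$.

Put $\rho=(d_1+\dots+d_{M-2}+2d_{M-1})/\phi$, $h_k=d_k/\rho$ and $x_0=\rho$. Define

$$y_k=\frac{e^{ih_k}}{\cos h_k}\,x_k\quad(0\le k\le M-1),\qquad
x_{k+1}=\frac{e^{ih_{k+1}}\cos h_k}{\cos(h_{k+1}-h_k)}\,x_k\quad(0\le k\le M-2).$$

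These points have arguments in $[0,\phi]$, with $\arg y_{M-1}=\phi$, and $|x_k|$ decreases. Let $\rho'=|x_{M-1}|\cos h_{M-1}$. Since $j\eta=\rho\phi+O(1)$,

$$\log(\rho'/\rho)=-\frac{\phi\eta}{2\rho}+O(\rho^{-2}).$$

Therefore $\ell:=(\rho-\rho')/(1-\cos\phi)\to1$. Put $\omega=\rho-\ell$, so that $\rho'=\omega+\ell\cos\phi$.

Let $K$ be the regular Reuleaux $N$-gon of width $\omega$ with a vertex at $0$ and opposite arc $\{\omega e^{it}:0\le t\le\phi\}$. The points above have distance at least $\ell\cos\phi\ge\frac12$ from $K$, and $n(z)=z/|z|$ at each of them. The rotation

$$Uz=\omega e^{i\phi}+e^{2i\phi}(z-\omega)$$

preserves $K$, and $U^N=I$. Extend the two sequences by $x_{k+M}=Ux_k$ and $y_{k+M}=Uy_k$. They are periodic, and $x_M=e^{i\phi}(\rho'+i\ell\sin\phi)$. Direct computation gives

$$y_k=x_k+ia_kn(x_k),\qquad x_{k+1}=x_k+ib_kn(y_k),\tag{4.3}$$

where $a_k$ and $b_k$ are $M$-periodic and

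$$\begin{aligned}
a_k&=|x_k|\tan h_k&&(0\le k\le M-1),\\
b_k&=|x_{k+1}|\sin h_{k+1}/\cos h_k&&(0\le k\le M-2),\\
b_{M-1}&=|x_{M-1}|\sin h_{M-1}+\ell\sin\phi.
\end{aligned}$$

Consequently, for all $k$,

$$a_k=d_k+o(1),\qquad b_{k-1}=d_k+o(1),\qquad|x_k-y_{k-1}|=|d_k-d_{k-1}|+o(1).\tag{4.4}$$

Moreover, $a_k=b_{k-1}$ whenever $d_k=d_{k-1}$.

**Step 2: the operator.** Prescribe $\psi(x_k)=a_k$ and $\psi(y_k)=b_k$. For large $j$, these values lie in $(0,2\delta]$. We check that they are $4\delta$-Lipschitz, grouping the points as $Z_k=\{y_{k-1},x_k\}$.

Within one group, either the two values coincide, or by (4.4) their difference is $o(1)$ while the distance between the points stays bounded away from zero. For points at distance at least $1$, the required bound is immediate.

It remains to consider points of different groups at distance less than $1$. Since $\omega\to\infty$, these groups belong to the same arc or to adjacent arcs of $K$. We may index them as $Z_k$ and $Z_l$, with $k<l$, so that the steps from $x_k$ to $x_l$ have directions within an angle $3\phi$. Put $\Sigma=d_{k+1}+\dots+d_l\ge\eta$. By (4.3) and (4.4), $|x_l-x_k|\ge\frac34\Sigma$. By (4.2) and (4.4), the diameters of the two groups add up to at most $3\delta\Sigma+o(1)$. So the points are at distance at least $\Sigma/2$, while their values differ by at most $\delta\Sigma+o(1)\le2\delta\Sigma$. This proves the bound.

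Fix a large $j$. Extend $\psi$ to a $4\delta$-Lipschitz function on $\mathbb R^2$, and truncate it so that $0\le\psi\le4\delta\operatorname{dist}(\cdot,K)$. The truncation preserves the Lipschitz bound and the prescribed values. The operator (4.1) is quasimonotone by Example 4.1. For $x,y\notin K$,

$$\|n(x)-n(y)\|\le\frac{2\|x-y\|}{\operatorname{dist}(y,K)},$$

so $\|Ax-Ay\|\le12\delta\|x-y\|\le\mu\|x-y\|$. If one of the points lies in $K$, the same bound follows from the truncation.

Let $C$ be a closed disc containing $K$ and all the points $x_k,y_k$ in its interior. Then (4.3) reads

$$y_k=P_C(x_k-Ax_k),\qquad x_{k+1}=P_C(x_k-Ay_k)=y_k-(Ay_k-Ax_k).$$

Since each $x_k$ is an interior point with $Ax_k\ne0$, none of them is a solution, although $K\subset VI(C,A)$. In particular, Theorem 3.8 cannot be extended to constant steps with $m_n=2$.

**Example 4.4.** Let $C=[0,1]$. Every $T:C\to C$ with $Tx\le x$ satisfies (1.5), because $Tx\le Ty$ implies $|Tx-Ty|\le|y-Tx|$. Its fixed point set can be any subset of $C$ containing $0$. Hence the mappings in Theorem 3.9(a) need not be quasinonexpansive or demimetric, since those have closed convex fixed point sets.

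On the other hand, the mapping with $T0=1$ and $Tx=0$ for $x>0$ satisfies $(N_\infty)$ and has no fixed point. So Theorem 3.9(a) fails for $s=\infty$, and continuity cannot be omitted from Theorem 3.9(c).
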